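# SBM: A Smoothed Barrier Method with Optimal Oracle Complexity for Structured Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilevel problem is often relaxed by requiring the lower-level objective to lie within $\delta$ of its minimum. When the lower level satisfies the Polyak–Łojasiewicz (PŁ) condition, Lu's smoothed Lagrangian method finds an $\varepsilon$-KKT point of this relaxation with $\widetilde O(\delta^{-5/2}\varepsilon^{-2})$ gradient evaluations, assuming compactness, coercivity and a local regularity condition. We give a smoothed barrier method (SBM) that needs none of these three assumptions, returns a strictly feasible point, and allows any number of lower-level problems. Its complexity has leading term $O(\kappa^{3/2}\delta^{-1/2}\varepsilon^{-2})$, where $\kappa$ is the lower-level condition number. For large $\kappa$ and small $\delta$ and $\varepsilon$, we prove a lower bound for all randomized first-order algorithms that matches this term in every problem parameter, up to an absolute constant.

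## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X,\ y=(y_1,\dots,y_m)} f(x,y)\quad\text{s.t.}\quad h_i(x,y_i)\triangleq g_i(x,y_i)-g_i^*(x)\le\delta_i,\quad i=1,\dots,m. \tag{1}$$

Here $\mathcal X$ is closed and convex, $g_i^*(x)=\min_{y_i}g_i(x,y_i)$, and $\delta_i>0$. The functions are smooth and possibly nonconvex, and each $g_i(x,\cdot)$ satisfies the PŁ condition. Letting the tolerances vanish gives a bilevel problem with $m$ lower levels. The leading term of the complexity depends on the tolerances only through

$$\delta\triangleq\Big(\sum_i 1/\delta_i\Big)^{-1}.$$

Lu [1] introduced the smoothed Lagrangian method (SLM) for $m=1$ and left several constraints for future work. The proof of the main theorem there gives $O(\delta^{-5/2}\varepsilon^{-2})$ iterations [1, Section D.1], each with an inner loop of logarithmic length. The exponent of $\varepsilon$ is optimal. We determine the dependence on the tolerances and the remaining parameters.

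**Table 1:** First-order guarantees. The accuracy $\varepsilon$ bounds a norm, not its square. The first three rows suppress $\kappa$, and the fourth shows the leading term.

| Method | Output | Assumptions besides smoothness and a finite gap | Oracle calls |
|---|---|---|---|
| V-PBGD [2] | stationary for a penalty of weight $\delta^{-1/2}$ | PŁ, Lipschitz $f$ | $\widetilde O(\delta^{-1/2}\varepsilon^{-2})$ |
| IVSP [3] | KKT for a Moreau-gap constraint, fixed $\delta$ | compactness, constraint qualification | $\widetilde O(\varepsilon^{-3})$ |
| SLM [1] | KKT for (1), $m=1$, nearly feasible | PŁ, compactness, coercivity, local regularity | $\widetilde O(\delta^{-5/2}\varepsilon^{-2})$ |
| **SBM** | KKT for (1), any $m$, strictly feasible | PŁ | $O(\kappa^{3/2}\delta^{-1/2}\varepsilon^{-2})$ |
| **Any randomized method** | KKT for (1) | PŁ | $\Omega(\kappa^{3/2}\delta^{-1/2}\varepsilon^{-2})$ |

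### 1.1 Related Work

**Bilevel Optimization.** V-PBGD [2] and BOME [4] treat PŁ lower levels using gradients only. A fixed penalty weight $\delta^{-1/2}$ can leave a complementarity error of order $\sqrt\delta$ in (1), however small $\varepsilon$ is. It therefore does not solve (1) for a prescribed tolerance. Alcantara, Inoue and Takeda [3] treat a different relaxation without the PŁ condition, and their recent comparison lists SLM as the KKT guarantee for (1). Rates independent of the penalty weight are known under stronger hypotheses, such as Lipschitz Hessians together with a PŁ penalty function [5].

**Functional Constrained Optimization.** As in SLM, we use a slowly moving proximal center [6]. Yang et al. [7] showed that this device gives a rate linear in $\kappa$ for nonconvex-PŁ minimax problems. In (1), however, the maximization is weighted by multipliers that vary and can vanish. We control them with a logarithmic barrier [8] containing an elastic variable, as in interior-point penalty methods [9], and we take prox-linear steps [10].

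**Lower Bounds.** Chain constructions and their random rotations are developed in [11]. Yue, Fang and Lin [12] built a PŁ chain of length proportional to $\kappa$. Pan and Li [13] used rescaled PŁ chains to hide successive coordinates of a minimax problem from deterministic algorithms. Section C.2 uses the same idea, with a cutoff that also handles randomized algorithms. Lipschitz hard instances appear in [14], and recursive ones in [15]. Our outer function is a softly gated tree, a form familiar from [16]. The bilevel lower bounds in [17, 18] concern hypergradients with strongly convex lower levels and involve no tolerance.

### 1.2 Main Contributions of This Work

▶ SBM improves the rate of [1] by a factor $\delta^{-2}$, removes its multiplicative logarithm and three of its assumptions, and returns a strictly feasible point.

▶ The guarantee covers $m$ constraints with separate lower-level blocks. For equal tolerances the leading term grows as $\sqrt m$.

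▶ A lower bound for randomized algorithms shows that the leading term is optimal jointly in the accuracy, tolerances, condition number, smoothness constants and initial gap.

*Notations:* We write $z=(x,y)$, $\mathcal Z=\{z:x\in\mathcal X\}$, $h=(h_1,\dots,h_m)$ and $\delta_{\max}=\max_i\delta_i$. Euclidean projection is denoted by $\mathcal P$. One *oracle call* returns the values and gradients of $f,g_1,\dots,g_m$ at one point $z$.

## 2 Smoothed Barrier Method

Let $\varepsilon$ and $\nu$ be the target stationarity and complementarity errors. With the problem constants of Section 3.1, set

$$\tau=\frac\nu2,\quad \Lambda=\frac{6G}{\sqrt{\mu\delta}},\quad L=L_f+2\Lambda L_g,\quad p=16L,\quad d=\min\Big\{\frac{\varepsilon}{96L},\sqrt{\frac{\nu}{256\kappa L}}\Big\}. \tag{2}$$

For $c\in\mathbb R^m$, define the elastic barrier

$$\sigma(c)=\min_{\theta\ge0}\Big\{\Lambda\theta-\tau\sum_i\log\frac{\delta_i+\theta-c_i}{\delta_i}\Big\}, \tag{3}$$

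where $-\log s=+\infty$ for $s\le0$. We estimate $h_i$ from below by $c_i(z,u)=g_i(x,y_i)-g_i(x,u_i)$, and put

$$K(z,u,w)=f(z)+\sigma(c(z,u))+\frac p2\|z-w\|^2 .$$

### 2.1 Bottom-Layer

Each auxiliary variable takes a single gradient step:

$$u_i^+=u_i-\nabla_y g_i(x,u_i)/L_g. \tag{4}$$

### 2.2 Medium-Layer

The primal step linearizes $f$ and $c$ but keeps the barrier exact:

$$z^+=\arg\min_{z'\in\mathcal Z}\Big\{f(z)+\langle\nabla f(z),z'-z\rangle+\sigma\big(c(z,u^+)+\nabla_zc(z,u^+)(z'-z)\big)+\frac p2\|z'-w\|^2\Big\}. \tag{5}$$

Steps (4) and (5) together use three oracle calls.

*Remark 1.* Problem (5) is explicit and strongly convex, and we assume it is solved exactly. Its dual has $m$ variables, and evaluating the dual costs one projection onto $\mathcal X$.

### 2.3 Top-Layer

The center moves a fixed distance toward the primal iterate:

$$w^+=w+d\,\frac{z-w}{\|z-w\|}. \tag{6}$$

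**Algorithm 1** Smoothed Barrier Method (SBM)

*Input:* $z^0=(x^0,y^0)\in\mathcal Z$ and an integer $N_0$.

1. Apply (4) $N_0$ times at $x^0$, starting from $u=y^0$. Set $z=(x^0,u)$ and $w=z+\nabla f(z)/p$.
2. Apply the pair (4), (5) $\lceil17\kappa\rceil$ times.
3. If $\|z-w\|>2d$, apply (6) and return to line 2.
4. Apply the pair (4), (5) $N_0$ more times.
5. Reset $u=y$ and apply (4) $N_0$ times. Return $z$ and $\lambda_i=\tau/(\delta_i-c_i(z,u))$.

## 3 Theoretical Convergence Results

### 3.1 Assumptions

The following hold on the whole space.

**A1.** (Smoothness) $\nabla f$ is $L_f$-Lipschitz and every $\nabla g_i$ is $L_g$-Lipschitz.

**A2.** (Boundedness) $f\ge\underline f$.

**A3.** (PŁ condition) Every $g_i^*$ is finite and $\|\nabla_yg_i\|^2\ge2\mu h_i$, where $0<\mu\le L_g$.

We assume these constants are known, along with a positive number

$$\Delta\ge f(z^0)-\underline f+\frac{L_f}{\mu}\sum_ih_i(z^0). \tag{7}$$

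Put $\kappa=L_g/\mu$, $G=\sqrt{L_f\Delta}$ and $\nu_0=G\sqrt{\delta/\mu}$.

*Remark 2.* The local regularity condition of [1] keeps $h$ away from zero near KKT points. This excludes the toy problem in [1, Section 5.1], whose solution $(1,0)$ has $h=0$. We impose no such condition.

### 3.2 Convergence Rate of SBM and Its Optimality

Let $\mathcal L(z,\lambda)=f(z)+\sum_i\lambda_i(h_i(z)-\delta_i)$, and fix $0<\eta\le1/L_f$. Following [1], we measure stationarity by

$$\mathcal G(z,\lambda)=\eta^{-1}\big(z-\mathcal P_{\mathcal Z}(z-\eta\nabla_z\mathcal L(z,\lambda))\big).$$

A pair $(z,\lambda)\in\mathcal Z\times\mathbb R_+^m$ is an *$(\varepsilon,\nu)$-KKT point* if

$$\|\mathcal G(z,\lambda)\|\le\varepsilon,\qquad h_i(z)\le\delta_i,\qquad \lambda_i|h_i(z)-\delta_i|\le\nu\quad\text{for all }i.$$

Define

$$N_\star=\frac{\kappa L_gG\Delta}{\sqrt{\mu\delta}\,\varepsilon^2}=\frac{\kappa^{3/2}\sqrt{L_fL_g}\,\Delta^{3/2}}{\sqrt\delta\,\varepsilon^2}.$$

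Let $\Xi$ be the sum of $L_f,L_g,\mu,\Delta,\delta,\delta_{\max},\eta,\varepsilon,\nu$ and their reciprocals.

**Theorem 1.** *(Convergence Rate of SBM) Suppose A1–A3 hold, $0<\varepsilon\le G$ and $0<\nu\le\nu_0$. Take $N_0=\lceil C\kappa\log\Xi\rceil$ with a sufficiently large absolute constant $C$. Then SBM returns a strictly feasible $(\varepsilon,\nu)$-KKT point of (1), with $\sum_i\lambda_i\le2\Lambda$, after*

$$O\Big(N_\star+\frac{\kappa L_f\Delta}{\varepsilon^2}+\frac{\kappa^2\Delta}{\nu}+\kappa\log\Xi\Big)$$

*oracle calls. The implied constant is absolute.*

By continuity, every limit point of the outputs as $\varepsilon,\nu\to0$ is an exact KKT point.

**Theorem 2.** *(Lower Bound) There is an absolute constant $c_0>0$ with the following property. Suppose*

$$\kappa\ge\frac1{c_0},\qquad \sum_i\delta_i\le\frac{c_0\mu\Delta}{L_f},\qquad \varepsilon\le\frac{c_0G\sqrt{\delta/\delta_{\max}}}{\log^4(3+N_\star)}. \tag{8}$$

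*In sufficiently high dimension, for every randomized algorithm making at most $c_0N_\star$ oracle calls, there is an instance satisfying A1–A3 and (7) on which its output fails to be an $(\varepsilon,\nu_0)$-KKT point with probability at least $3/4$.*

*This remains true if feasibility is weakened to $\sum_ih_i\le\mu\Delta/(32L_f)$. In the instance, $\mathcal X$ is a ball, the feasible set is bounded, and $f$ is a convex quadratic.*

**Corollary 1.** *Under (8), for every $\nu\in[(\varepsilon/G)^2\nu_0,\ \nu_0]$, the deterministic and randomized complexities of finding an $(\varepsilon,\nu)$-KKT point are both $\Omega(N_\star)$ and $O(N_\star+\kappa\log\Xi)$.*

Indeed, in this range the two middle terms of Theorem 1 are at most $N_\star$.

*Remark 3.* Corollary 1 of [1] takes $m=1$ and $\delta=\varepsilon^2$ in our notation, and gives $O(\varepsilon^{-7})$ iterations. Theorem 1 with $\nu=\min\{\varepsilon,\nu_0\}$ gives $O(\varepsilon^{-3})$ calls. In this particular regime, [2] attains the same exponent for the penalized problem.

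## 4 Proof Sketch

Complete proofs are in the supplement. Define

$$D(u,w)=\min_{z\in\mathcal Z}K(z,u,w),\qquad P(w)=\min_{z\in\mathcal Z}\Big\{f(z)+\sigma(h(z))+\frac p2\|z-w\|^2\Big\},$$

with minimizers $\zeta(u,w)$ and $\bar z(w)$. The error function is

$$E(z,u,w)=P(w)-D(u,w)+L\|z-\zeta(u,w)\|^2\ge0.$$

### 4.1 Descent Lemmas

The next three lemmas assume the hypotheses of Theorem 1.

**Lemma 1.** *(Contraction) If $E(z,u,w)\le\tau/(4\kappa)$, then*
$$E(z^+,u^+,w)\le\Big(1-\frac1{4\kappa}\Big)E(z,u,w).$$

This replaces the strong dual error bound of [1]. Step (4) gains a $1/\kappa$ fraction of the multiplier-weighted lower-level error, and the barrier makes the same weighted error control $P-D$. No lower bound on the multipliers is needed.

**Lemma 2.** *(Proximal Descent) If $E(z,u,w)\le Ld^2/2$, then $\|z-\bar z(w)\|\le d$. If also $\|z-w\|>2d$, then*
$$P(w^+)\le P(w)-8Ld^2,\qquad E(z,u,w^+)\le32Ld^2.$$

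**Lemma 3.** *(Feasibility) Let $\bar z=\bar z(w)$ and $\bar\lambda=\nabla\sigma(h(\bar z))$. If $P(w)\le\underline f+9\Delta$ and $p\|\bar z-w\|\le\varepsilon/2$, then*
$$\|\mathcal G(\bar z,\bar\lambda)\|\le\varepsilon/2,\qquad \bar\lambda_i(\delta_i-h_i(\bar z))=\tau\quad\text{for all }i.$$

### 4.2 Hard Instance

In our instance, the multipliers at a KKT point sum to at least order $G/\sqrt{\mu\delta}$. The Lagrangian then has enough curvature for a chain of $T\asymp N_\star/\kappa$ coordinates. An ordinary chain has gradients as large as $\sqrt T$, which is too large to embed in a smooth lower level.

We arrange the coordinates in a binary tree instead. Its $k$th level has size $O(2^k)$, gradient $O(k^2)$ and curvature $O(k^42^{-k})$, so each level can be attached to one scalar lower-level variable. We then hide each coordinate behind a PŁ chain of length $\Theta(\kappa)$. These chains are switched off near the constraint boundary and act there only through $g_i^*$.

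## 5 Concluding Remarks

In the regime of Corollary 1, the oracle complexity of (1) is $\Theta(N_\star)$, up to an additive logarithmic term. The result counts oracle calls and not the arithmetic in (5). The lower bound is high-dimensional, and (8) excludes tolerances that are exponentially small in $\varepsilon^{-1/4}$. Constraints that share one lower-level block are not covered.

# Supplementary Material

## A Preliminaries

### A.1 Standard Facts

A function is $M$-smooth if its gradient is $M$-Lipschitz.

- **F1.** A nonnegative $M$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2M\phi$.
- **F2** [19]. Under A1 and A3, $g_i(x,\cdot)$ has a minimizer within distance $\sqrt{2h_i/\mu}$ of $y_i$. A gradient step of size $1/L_g$ multiplies $h_i$ by at most $1-1/\kappa$.
- **F3** [20, Lemma A.5]. Under A1 and A3, $g_i^*$ is $2\kappa L_g$-smooth. Hence $h_i$ is $3\kappa L_g$-smooth.
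- **F4.** Let $\phi$ be continuous, let $\phi+\frac L2\|\cdot\|^2$ be convex, and let $p>L$. The minimizer $z(w)$ of $\phi+\frac p2\|\cdot-w\|^2$ over $\mathcal Z$ is $p/(p-L)$-Lipschitz in $w$. The minimum value has gradient $p(w-z(w))$.
- **F5** [21, Theorem 10.9]. If $x$ belongs to a closed convex set with projection $\mathcal P$, then $\|\mathcal P(x+tv)-x\|$ is nondecreasing in $t\ge0$.

### A.2 Properties of the Barrier

The function $\sigma$ is finite and nondecreasing. It is convex because it is a partial minimum of a convex function. Let $\theta(c)$ be the minimizer in (3). Freezing $\theta=\theta(c)$ gives a smooth upper bound that touches $\sigma$ at $c$. Thus $\sigma$ is differentiable, and $\lambda=\nabla\sigma(c)$ satisfies

$$\lambda_i=\frac{\tau}{\delta_i+\theta(c)-c_i}>0,\qquad \sum_i\lambda_i\le\Lambda,\quad\text{with equality if }\theta(c)>0. \tag{9}$$

Since $\tau/\delta\le\Lambda$, we have $\theta(0)=0$ and $\sigma(0)=0$. Freezing $\theta$ again and using $-\log(1-s)\le2s$ on $[0,1/2]$ gives

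$$\sigma(c+e)-\sigma(c)\le2\langle\lambda,e\rangle\qquad\text{if }e\ge0\text{ and }\langle\lambda,e\rangle\le\tau/2. \tag{10}$$

For each $\lambda$ as in (9), the function $f+\langle\lambda,c(\cdot,u)\rangle$ is $L$-smooth. Also, $\sigma$ is the supremum of its tangent planes, and $\sigma(h(z))=\max_u\sigma(c(z,u))$. The objectives defining $D$ and $P$ are therefore $15L$-strongly convex, and

$$\tfrac{15}2L\|\zeta-\bar z\|^2\le K(\bar z,u,w)-D\le P-D. \tag{11}$$

## B Convergence Analysis

### B.1 Proof of Lemma 1

Suppress $w$. Write $\zeta=\zeta(u)$ and $\zeta^+=\zeta(u^+)$, with $x$-components $\xi$ and $\xi^+$. Put

$$s=\|\zeta^+-\zeta\|,\qquad t=\|z-\zeta\|,\qquad t_+=\|z^+-\zeta^+\|.$$

Let $\lambda=\nabla\sigma(c(\zeta,u))$ and $e_i=h_i(\xi,u_i)$, so that $h(\zeta)=c(\zeta,u)+e$.

*$u$-update.* Replace $\sigma$ in $K$ by its tangent plane at $c(\zeta,u)$, and call the result $K_\lambda\le K$. The function $K_\lambda(\cdot,u)$ is $15L$-strongly convex and has the same value and gradient at $\zeta$ as $K(\cdot,u)$. It is therefore minimized over $\mathcal Z$ at $\zeta$. Consequently,

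$$D(u^+)\ge K_\lambda(\zeta^+,u^+)\ge D(u)+\tfrac{15}2Ls^2+\sum_i\lambda_iv_i,\qquad v_i=g_i(\xi^+,u_i)-g_i(\xi^+,u_i^+).$$

Let $a,b,b^+$ be the values of $\nabla_yg_i(\cdot,u_i)$ at $x,\xi,\xi^+$. Smoothness gives

$$v_i\ge\frac{\|b^+\|^2-\|a-b^+\|^2}{2L_g}.$$

Here $\|b^+\|^2\ge\frac12\|b\|^2-L_g^2s^2\ge\mu e_i-L_g^2s^2$ and $\|a-b^+\|^2\le2L_g^2(s^2+t^2)$. Since $\Lambda L_g\le L/2$,

$$D(u^+)-D(u)\ge\frac{\langle\lambda,e\rangle}{2\kappa}+6Ls^2-\frac L2t^2. \tag{12}$$

*$z$-update.* The objective in (5) is $16L$-strongly convex. By (9), it differs from $K(z',u^+)$ by at most $\frac L2\|z'-z\|^2$. Adding the strong convexity inequalities of these two functions at their minimizers yields

$$\tfrac{31}2Lt_+^2\le\tfrac L2\big(\|\zeta^+-z\|^2+\|z^+-z\|^2\big)\le\tfrac L2\big(3(s+t)^2+2t_+^2\big).$$

Hence $t_+^2\le(s^2+t^2)/4$. Together with (12), this gives

$$E^+\le E-\frac{\langle\lambda,e\rangle}{2\kappa}-\frac L4t^2. \tag{13}$$

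*Error bound.* Since $E^+\ge0$, (13) implies $\langle\lambda,e\rangle\le2\kappa E\le\tau/2$. By (10),

$$P-D(u)\le\sigma(h(\zeta))-\sigma(c(\zeta,u))\le2\langle\lambda,e\rangle.$$

Substituting this into (13) proves the lemma. □

### B.2 Proof of Lemma 2

By (11), $\|z-\bar z\|^2\le2\|z-\zeta\|^2+2\|\zeta-\bar z\|^2\le2E/L\le d^2$.

If $\|z-w\|>2d$, the unit vector $v=(z-w)/\|z-w\|$ satisfies $\langle v,\bar z-w\rangle\ge d$. Testing $P(w^+)$ at $\bar z$ gives

$$P(w^+)\le P(w)-pd\langle v,\bar z-w\rangle+\tfrac12pd^2\le P(w)-8Ld^2.$$

By F4, $\nabla_w(P-D)=p(\zeta-\bar z)$, and both minimizers are $\frac{16}{15}$-Lipschitz in $w$. At $w$ we have $\|\zeta-\bar z\|\le d/3$ and $\|z-\zeta\|\le d$. Integrating from $w$ to $w^+$ gives

$$E(z,u,w^+)\le\Big[\tfrac12+16\big(\tfrac13+\tfrac{16}{15}\big)+\big(\tfrac{31}{15}\big)^2\Big]Ld^2\le32Ld^2.\qquad\square$$

### B.3 Proof of Lemma 3

Put $r=p(\bar z-w)$. Optimality of $\bar z$ means that

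$$\bar z=\mathcal P_{\mathcal Z}\big(\bar z-\eta(\nabla_z\mathcal L(\bar z,\bar\lambda)+r)\big).$$

Nonexpansiveness gives $\|\mathcal G(\bar z,\bar\lambda)\|\le\|r\|\le\varepsilon/2$.

Since $\sigma(h)\ge0$, we have $f(\bar z)\le\underline f+9\Delta$, and F1 gives $\|\nabla f(\bar z)\|\le\sqrt{18}\,G$. If $h_i(\bar z)\le\delta_i/2$, then $\bar\lambda_i\le\nu/\delta_i$ by (9). Otherwise, A3 and optimality in the unconstrained block $y_i$ give

$$\bar\lambda_i\sqrt{\mu\delta_i}\le\bar\lambda_i\|\nabla_yg_i\|=\|\nabla_{y_i}f+r_{y_i}\|.$$

By Cauchy–Schwarz, $\nu\le\nu_0$ and $\varepsilon\le G$,

$$\sum_i\bar\lambda_i\le\frac\nu\delta+\frac{\sqrt{18}\,G+\varepsilon/2}{\sqrt{\mu\delta}}<\Lambda.$$

Thus (9) forces $\theta(h(\bar z))=0$, which is the remaining claim. □

### B.4 Proof of Theorem 1

**Initialization.** By (7) and F2, line 1 produces $z^1$ with $h_i(z^1)\le Ld^2/\Lambda$ for all $i$.

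Suppose a gradient step has length $s$ and reduces a gap from $h$ to $h'$. Smoothness and A3 give $h-h'\ge s\sqrt{\mu h/2}$, so $s\le\sqrt{8/\mu}\,(\sqrt h-\sqrt{h'})$. Summing over steps, and then over blocks, gives $\|z^1-z^0\|^2\le8\sum_ih_i(z^0)/\mu$. By F1,

$$f(z^1)-\underline f\le2(f(z^0)-\underline f)+L_f\|z^1-z^0\|^2\le8\Delta.$$

Also $\sigma(h(z^1))\le Ld^2\le\Delta/2$. Hence the first center $w^1$ satisfies

$$P(w^1)\le f(z^1)+Ld^2+\|\nabla f(z^1)\|^2/(2p)\le\underline f+9\Delta.$$

At this point $u=y$, so $c(z^1,u)=0$ and $P(w^1)\le K(z^1,u,w^1)+Ld^2$. The gradient $\nabla_zK$ has zero $x$-block and $y_i$-blocks $\partial_i\sigma(0)\nabla_yg_i$. By F1 its squared norm is at most $2\Lambda L_gLd^2\le L^2d^2$. Strong convexity then gives $K-D\le Ld^2/30$ and $\|z^1-\zeta\|\le d/15$. Thus $E\le2Ld^2$.

**Main loop.** By (2), $32Ld^2\le\tau/(4\kappa)$. Lemma 1 shows that line 2 reduces any error $E\le32Ld^2$ to at most $Ld^2/2$. By Lemma 2, each move of the center restores $E\le32Ld^2$ and lowers $P$ by at least $8Ld^2$. Since $P\ge\underline f$, the loop uses

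$$O\Big(\frac{\kappa\Delta}{Ld^2}\Big)=O\Big(\frac{\kappa L\Delta}{\varepsilon^2}+\frac{\kappa^2\Delta}{\nu}\Big)$$

calls. This accounts for the first three terms of the theorem. On exit, $p\|\bar z-w\|\le3pd\le\varepsilon/2$, so Lemma 3 applies. In particular, $\delta_i-h_i(\bar z)\ge\tau/\Lambda$.

**Output.** By F1 and F3, $\|\nabla h_i(\bar z)\|\le B\triangleq\sqrt{6\kappa L_g\delta_{\max}}$. Set $\vartheta=\min\{1/4,\varepsilon/(8\Lambda B)\}$.

Line 4 gives $\|z-\bar z\|^2\le d^2e^{-N_0/(4\kappa)}$, and line 5 gives $0\le h_i(z)-c_i(z,u)\le h_i(z)e^{-N_0/\kappa}$. Moreover, $|h_i(z)-h_i(\bar z)|\le B\|z-\bar z\|+\frac32\kappa L_g\|z-\bar z\|^2$. All the parameters involved, and their reciprocals, are bounded by fixed powers of $\Xi$. Our choice of $N_0$ therefore ensures that both $h_i(z)$ and $c_i(z,u)$ lie within $\vartheta\tau/\Lambda$ of $h_i(\bar z)$, and that

$$(2/\eta+L_f+6\kappa\Lambda L_g)\|z-\bar z\|\le\varepsilon/4.$$

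It follows that

$$h_i(z)<\delta_i,\qquad |\lambda_i-\bar\lambda_i|\le2\vartheta\bar\lambda_i,\qquad \lambda_i(\delta_i-h_i(z))\le\tau\frac{1+\vartheta}{1-\vartheta}\le\nu.$$

In particular $\sum_i\lambda_i\le2\Lambda$. Finally, nonexpansiveness and F3 give

$$\|\mathcal G(z,\lambda)\|\le\varepsilon/2+\varepsilon/4+2\vartheta\Lambda B\le\varepsilon.\qquad\square$$

## C Construction of the Hard Instance

Auxiliary notation in Sections C and D is independent of that used for the algorithm. The letter $C$ denotes absolute constants. Fix smooth nondecreasing functions with compactly supported derivatives such that:

- $b=0$ on $(-\infty,1]$ and $b=1$ on $[2,\infty)$;
- $0\le\beta\le1$, $\beta=0$ on $(-\infty,1/2]$, and $\beta'\ge1/8$ on $[1,2]$;
- $0\le\beta_0\le1$ and $\beta_0'\ge1/8$ on $[-3,2]$;
- $\varphi\ge0$, $\varphi'\le4$, and $\varphi'=4$ on $[-1,5]$.

### C.1 The Tree

Let $T=2^J$, and define

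$$\ell_k=\frac{9\cdot2^k}{(k+3)^2},\qquad R=\ell_{2J},\qquad R_0=1,\qquad R_k=2R_{k-1}+2\ell_k.$$

Then $\ell_0=1$, $\ell_1=9/8$, $9/8\le\ell_{k+1}/\ell_k\le2$, and $R_k\le C2^k$.

Take the complete binary tree with leaves $t=0,\dots,T-1$ at level $0$. Number its internal nodes $j=1,\dots,T-1$ from left to right, so that node $j$ separates leaves $j-1$ and $j$. For a vertex $v$, let $v^+$ be one plus the largest leaf index in its subtree.

Given $q\in\mathbb R^T$, assign to node $j$ at level $k$ the angle $\theta_j=\frac\pi2b(q_j/\ell_k)$. Give its left edge weight $\cos\theta_j$ and its right edge weight $\sin\theta_j$. Let $s_v(q)$ be the product of the weights from the root to $v$. On every level, $\sum_vs_v^2=1$.

With $\Gamma(q)=\operatorname{dist}(q,[-1,\infty)^T)$, define

$$\Phi_0(q)=\sum_{\text{leaves }t}s_t^2\,\beta_0(q_{t+1}),$$

$$\Phi_k(q)=\sum_{j\text{ at level }k}s_j^2\Big[R_{k-1}\sin^2\theta_j+\ell_k\beta\Big(\frac{q_j}{\ell_k}\Big)+\ell_k\beta\Big(\frac{q_{j^+}}{\ell_k}\Big)\Big]-\ell_k\beta\Big(\frac{\Gamma(q)}{\ell_k}\Big)$$

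for $1\le k\le2J$. The sum over $j$ is empty when $k>J$. Put $\Phi=\sum_{k=1}^{2J}\Phi_k$.

**Lemma 4.**

*(a) The leaf vector $(s_t)_t$ has first and second derivatives bounded by $C$, and $\|\nabla\Phi_0\|\le C$. For $k\ge1$, we have $\Phi_k(0)=0$, $|\Phi_k|\le C2^k$ and $\|\nabla\Phi_k\|\le Ck^2$, and $\Phi_k$ is $Ck^42^{-k}$-smooth. Moreover, $\Phi\le CT$.*

*(b) If $\|q\|\le R$ and $q_T\le1$, there is a unit vector $e$ such that $\langle e,q\rangle\le2T$ and*
$$\langle e,\nabla\Phi_0(q)+\alpha\nabla\Phi(q)\rangle\ge1/8\quad\text{for all }\alpha\ge1.$$

*Proof.* (a) The vector $(s_v)$ at level $k$ is a product $M_{k+1}\cdots M_J$, where $M_i$ is a block-diagonal isometry with blocks $(\cos\theta_j,\sin\theta_j)^\top$. Along a unit direction, the derivative of $M_i$ of order $r=1,2$ has norm at most $C\ell_i^{-r}$. The $\ell_i$ grow geometrically, so the corresponding derivative of the product has norm at most $C\ell_k^{-r}$.

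Each bracket in $\Phi_k$ has derivatives of order $r=0,1,2$ bounded by $C2^k\ell_k^{-r}$. By the product rule and Cauchy–Schwarz, so does their weighted sum. The last term obeys the same bounds almost everywhere, because it is a smooth function of $\Gamma^2/\ell_k^2$, and $\Gamma^2$ is $2$-smooth. The argument for $\Phi_0$ is the same. Only levels $k\le J$ contribute positively to $\Phi$, so $\Phi\le CT$.

(b) Set $\Pi_t=\beta_0(q_{t+1})/\alpha$ at the leaves. At a node $j$ of level $k$, set

$$\Pi_j=\cos^2\theta_j\,\Pi_{\rm left}+\sin^2\theta_j\,(R_{k-1}+\Pi_{\rm right})+\ell_k\beta(q_j/\ell_k)+\ell_k\beta(q_{j^+}/\ell_k).$$

The root value is $\Phi_0/\alpha+\Phi$ without the $\Gamma$ terms. By induction, $0\le\Pi_v\le R_k$ at level $k$. When we differentiate $\Pi_j$, the coefficient of $\nabla\sin^2\theta_j\ge0$ is therefore $R_{k-1}+\Pi_{\rm right}-\Pi_{\rm left}\ge0$. Dropping these terms gives, coordinatewise,

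$$\nabla\Phi_0+\alpha\nabla\Phi\ \ge\ \sum_ts_t^2\beta_0'(q_{t+1})e_{t+1}+\sum_k\sum_{j\text{ at level }k}s_j^2\Big[\beta'\Big(\frac{q_j}{\ell_k}\Big)e_j+\beta'\Big(\frac{q_{j^+}}{\ell_k}\Big)e_{j^+}\Big]+\sum_k\beta'\Big(\frac\Gamma{\ell_k}\Big)(-\nabla\Gamma),$$

where the $e_j$ are the coordinate vectors. Every term on the right is nonnegative.

If $\Gamma\ge\ell_1$, then $\Gamma/\ell_k\in[1,2]$ for some $1\le k\le2J$. Take $e=-\nabla\Gamma\ge0$, a unit vector with $\langle e,q\rangle\le0$.

Otherwise every $q_j\ge-3$. Walk down from the root. At node $j$ of level $k$, go left if $q_j<\ell_k$ and right if $q_j>2\ell_k$. Every visited vertex has $s_v=1$. If the walk stops at a node $j$, take $e=e_j$.

Suppose it reaches leaf $t$. Put $j=t+1$ and $e=e_j$. If $q_j<\ell_1$, the leaf term contributes at least $1/8$. If not, then $j<T$, and $j$ is the last node at which the walk went left. Let $k$ be its level. Since $\ell_1\le q_j<\ell_k$, we have $q_j/\ell_i\in[1,2]$ for some $1\le i<k$. The visited vertex $v$ at level $i$ has $v^+=j$, so its term contributes at least $1/8$.

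In all cases $\langle e,q\rangle\le2\ell_J\le2T$. □

### C.2 The PŁ Chain

Let $o_1,\dots,o_{2n}\in\mathbb R^N$ be orthonormal. For $u\in\mathbb R^N$, write $\upsilon_l=\sqrt n\langle o_l,u\rangle$ and $b_l=b(\upsilon_l)$, with $b_0=1$. For $\xi\in[0,1]$, define

$$W(u,\xi)=\frac{1-b(\|u\|/r_*)}{n}\Big[\sum_{l=1}^{2n}b_{l-1}\varphi(\upsilon_l)+(1-\xi)\sum_{l=n+1}^{2n}b_l\Big].$$

In the variables $\upsilon$, the bracket has bounded partial derivatives and a bounded tridiagonal Hessian. So $W$ and its first two derivatives are bounded by an absolute constant $C_W$, uniformly in $r_*\ge1$. Fix $r_*=\max\{2C_W,6\}$ and put $H(u,\xi)=\frac12\|u\|^2-W(u,\xi)$.

**Lemma 5.** *The function $H(\cdot,\xi)$ has a unique minimizer and minimum value $\xi-C_1$, where $C_1=2\varphi(4)-15>1$. Moreover,*
$$H-\min_uH\le Cn\|\nabla_uH\|^2.$$

*Proof.* If $\|u\|\ge r_*$, then $\|\nabla_uH\|\ge\|u\|/2$ and the gap is at most $\|u\|^2$.

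Suppose $\|u\|<r_*$ and some $\upsilon_l<2$. For the first such $l$ we have $b_{l-1}=1$, so

$$\sqrt n\langle o_l,\nabla_uH\rangle\le\upsilon_l-\varphi'(\upsilon_l)\le-1.$$

Thus $n\|\nabla_uH\|^2\ge1$, while the gap is at most $C$.

In the remaining case every $b_l=1$ and $b'(\upsilon_l)=0$. Put $u^*=4n^{-1/2}\sum_lo_l$, which has norm below $r_*$. Since $|\upsilon-\varphi'(\upsilon)|\ge|\upsilon-4|$ for $\upsilon\ge2$, we get $\|\nabla_uH\|\ge\|u-u^*\|$.

Hence $u^*$ is the only possible critical point of the coercive function $H(\cdot,\xi)$, and it is the minimizer. Smoothness bounds the gap in the last case by $C\|u-u^*\|^2$. Evaluating at $u^*$ gives $\xi-C_1$. □

Define $\widetilde W(s,u,\xi)=s^2W(u/s,\xi)$ for $s>0$, and $\widetilde W=0$ for $s\le0$. For $0<s\le1$, we have $\|u/s\|\le2r_*$ on its support. Direct differentiation therefore gives

$$|\widetilde W|\le Cs^2,\qquad\|\nabla\widetilde W\|\le Cs,\qquad\|\nabla^2\widetilde W\|\le C. \tag{14}$$

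In particular, $\widetilde W$ is $C$-smooth across $s=0$. For $s\in[0,1]$, the function $\frac12\|u\|^2-\widetilde W$ has minimum $s^2(\xi-C_1)$ and satisfies the inequality of Lemma 5.

### C.3 The Lower-Level Function

Give each leaf $t$ its own orthonormal frame $(o_{t,l})_l$ and the corresponding function $\widetilde W_t$. The lower-level variables are scalars $Y=(Y_0,\dots,Y_{2J})$ and vectors $U=(U_0,\dots,U_{T-1})$ in $\mathbb R^N$.

Let $\omega\in\mathbb R^{2J+1}$ be the unit vector with $\omega_k$ proportional to $1/(k+1)$. Then $\omega_k\ge1/(2k+2)$. For parameters $r,A\ge1$ and $k\ge1$, put

$$\psi_k=\frac{\Phi_k}{\omega_kr},\qquad B_k=4\sup|\psi_k|+Ar,\qquad \operatorname{clip}_k(y)=\int_0^y\big(1-b(|s|/B_k)\big)\,ds.$$

Let $\chi(Y_0)=1-b(|Y_0|/r_0)$, where $r_0\ge1$ is an absolute constant fixed below. Define

$$\Psi=\sum_t\Big[\tfrac12\|U_t\|^2-\widetilde W_t\big(\chi(Y_0)s_t(q),U_t,\beta_0(q_{t+1})\big)\Big],$$

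$$\hat g_r(q,Y,U)=\tfrac12\|Y\|^2+\Psi+\sum_{k\ge1}\operatorname{clip}_k(Y_k)\psi_k(q).$$

Write $\hat h=\hat g_r-\min_{Y,U}\hat g_r$, and let $\nabla'$ be the gradient in $(Y,U)$.

**Lemma 6.** *The following hold with constants independent of $r$ and $A$.*

*(a) The minimizer is unique and has $Y_0=0$ and $Y_k=-\psi_k$ for $k\ge1$. The minimum is $\Phi_0-C_1-\frac12\sum_k\psi_k^2$. Also $\hat h(0)\le C$.*

*(b) We have $\hat h\le C_2(\|\nabla_Y\hat g_r\|^2+n\|\nabla_U\hat g_r\|^2)$ and*
$$C^{-1}\|\nabla'\hat g_r\|^2-C\le\hat h\le C\|\nabla'\hat g_r\|^2+C.$$

*(c) If $r\ge J^4$, then $\hat g_r$ is $CA$-smooth and $\|\nabla_q\hat g_r\|\le CAR$.*

*(d) Suppose $r>12r_0$ and $\nabla'\hat g_r=-\rho((\omega,0)+\mathbf e)$, where $r\le\rho\le Ar/2$ and $\|\mathbf e\|\le1/4$. Then*
$$\big\|\nabla_q\hat h+\nabla\Phi_0+(\rho/r)\nabla\Phi\big\|\le CAJ^4\|\mathbf e\|.$$

*Proof.* For $k\ge1$, consider the scalar function $\frac12Y_k^2+\operatorname{clip}_k(Y_k)\psi_k+\frac12\psi_k^2$. On $|Y_k|\le B_k$ it equals $\frac12(Y_k+\psi_k)^2$. Elsewhere it lies in $[Y_k^2/4,Y_k^2]$, and its derivative has magnitude between $\frac34|Y_k|$ and $\frac54|Y_k|$. It is thus comparable to its squared derivative everywhere.

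Next, $\min_U\Psi=\chi^2(\Phi_0-C_1)$, and $\Phi_0-C_1<0$. This identifies the minimizer and the minimum.

By (14) and $\sum_ts_t^2=1$, the sum $\sum_t\widetilde W_t$ and its gradient are bounded by $C$. The $(Y_0,U)$-part of $\hat h$ is therefore $\frac12\|(Y_0,U)\|^2+O(1)$, with gradient $(Y_0,U)+O(1)$. This proves $\hat h(0)\le C$ and the two-sided bound in (b).

The derivative $\partial_{Y_0}\Psi$ vanishes for $|Y_0|\le r_0$ and is always at most $C/r_0$ in magnitude. Fix $r_0$ large enough that

$$\tfrac12|Y_0|\le|\partial_{Y_0}\hat g_r|\le\tfrac32|Y_0|. \tag{15}$$

The first inequality of (b) now follows from

$$\Psi-\Phi_0+C_1=(\Psi-\min_U\Psi)+(1-\chi^2)(C_1-\Phi_0)\le Cn\|\nabla_U\Psi\|^2+C_1Y_0^2.$$

For (c), regard $\sum_t\widetilde W_t$ as a function of its separate arguments. It is $C$-smooth, and its gradient is bounded at the arguments used in $\Psi$. These arguments have bounded first and second derivatives by Lemma 4(a), so $\Psi$ is $C$-smooth.

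Consider the Hessian of the last sum in $\hat g_r$. Its $YY$-block is diagonal and bounded. Its mixed block has norm at most $\sum_k\|\nabla\psi_k\|\le CJ^4/r$. Since $|\operatorname{clip}_k|\le2B_k\le C(k2^k/r+Ar)$, its $qq$-block has norm at most

$$C\sum_{k\le2J}\Big(\frac{k2^k}{r}+Ar\Big)\frac{k^52^{-k}}r\le\frac{CJ^7}{r^2}+CA.$$

Similarly, $\|\nabla_q\hat g_r\|\le C(J^44^J/r^2+AJ^4)\le CAR$.

For (d), we have $|\partial_{Y_0}\hat g_r|\ge r/4$, so (15) gives $|Y_0|>2r_0$. Hence $\chi=0$ nearby. For $k\ge1$, we have $|\partial_{Y_k}\hat g_r|<\frac34Ar$, which forces $|Y_k|\le B_k$. Thus $Y_k+\psi_k=-\rho(\omega_k+\mathbf e_k)$, and

$$\nabla_q\hat h=-\nabla\Phi_0+\sum_{k\ge1}(Y_k+\psi_k)\nabla\psi_k=-\nabla\Phi_0-\frac\rho r\sum_{k\ge1}\Big(1+\frac{\mathbf e_k}{\omega_k}\Big)\nabla\Phi_k.$$

Lemma 4(a) bounds the error terms as claimed. □

## D Proof of Theorem 2

### D.1 Scaling

We fix absolute constants in the following order: $c_3$ and $C_3$; then $A=2C_3/c_3$; then $C_4$, $C_5$, $c_6$; and finally $c_0$.

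Let $V\in\mathbb R^{N\times T}$ have orthonormal columns $v_1,\dots,v_T$. Put $\varpi(x)=(1-b(\|x\|/R))x$. On the closed ball of radius $R$, this map and its derivative agree with the identity. Its norm is at most $2R$, and its first two derivatives are bounded by $C$ and $C/R$. By Lemma 6(c), $\hat g_r(V^\top\varpi(x),Y,U)$ is $C_4$-smooth whenever $r\ge J^4$, for some $C_4\ge1$.

Set

$$\hat L=\frac{L_g}{C_4},\quad n=\Big\lfloor\frac{\hat L}{2C_2\mu}\Big\rfloor,\quad \Lambda_0=\frac G{\sqrt{\mu\delta}},\quad a=\frac{C_5\varepsilon}{\Lambda_0L_g},\quad \hat\delta_i=\frac{\delta_i}{\hat La^2},\quad r_i=c_3\sqrt{\hat\delta_i},\quad\gamma_i=\sqrt{\frac\delta{\delta_i}}$$

for $i=1,\dots,m$. Let $T$ be the largest power of two not exceeding $c_6N_\star/\kappa=c_6\Lambda_0L_g\Delta/\varepsilon^2$.

By (8), taking $c_0$ small ensures $n\ge1$ and makes $J$ as large as we wish. Also $J\le C\log(3+N_\star)$ and $\sqrt{\hat\delta_i}\ge G/(C_5\varepsilon)$. Hence

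$$\frac{\varepsilon}{G\gamma_i}\le\frac{Cc_0}{J^4},\qquad r_i\ge J^4>12r_0,\qquad 2C_2\le\frac{\hat L}{\mu n}\le4C_2. \tag{16}$$

Let $\mathcal X$ be the ball of radius $aR$ centered at the origin. Write $q=V^\top\varpi(x/a)$ and $y_i=(a\sqrt n\,Y^{(i)},\ aU^{(i)})$. Let $\mathbf w$ be the unit vector with blocks $(\gamma_i\omega,0)$. The instance is

$$g_i(x,y_i)=\hat La^2\,\hat g_{r_i}(q,Y^{(i)},U^{(i)}),\qquad f(x,y)=\frac{(G+L_f\langle\mathbf w,y\rangle)^2}{2L_f},\qquad z^0=0.$$

A1 and A2 hold by construction, with $\underline f=0$. Lemma 6(b) gives $\|\nabla_yg_i\|^2\ge\hat Lh_i/(C_2n)\ge2\mu h_i$, which is A3. We have $f(0)=\Delta/2$ and $h_i(0)\le C\hat La^2\le\delta_i$, so (7) holds. The lower-level minimizers are bounded, so the feasible set is bounded by F2.

### D.2 Every Approximate KKT Point Has $q_T>1$

Suppose that $x\in\mathcal X$, $\lambda\ge0$, $q_T\le1$, and

$$\|\mathcal G(z,\lambda)\|\le\varepsilon,\qquad \sum_ih_i\le\frac{\mu\Delta}{32L_f},\qquad\lambda_i|h_i-\delta_i|\le\nu_0\quad\text{for all }i.$$

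We derive a contradiction.

**Slope of $f$.** Let $y^*$ be the lower-level minimizer at $x$. By Lemma 6(a), Lemma 4(a) and $\sum_i\gamma_i/\sqrt{\delta_i}=1/\sqrt\delta$,

$$-\langle\mathbf w,y^*\rangle=\frac{a^2\sqrt{n\hat L}}{c_3\sqrt\delta}\,\Phi(q)\le CC_5^2c_6\frac{G}{L_f}\le\frac G{4L_f}$$

when $c_6$ is small. F2 gives $\|y-y^*\|\le G/(4L_f)$. Thus $\nabla_yf=G'\mathbf w$ with $G'\ge G/2$.

**Size of the multipliers.** Stationarity in $y_i$ reads

$$\big\|G'\gamma_i(\omega,0)+\lambda_i\hat La\,(n^{-1/2}\nabla_Y\hat g_{r_i},\ \nabla_U\hat g_{r_i})\big\|\le\varepsilon.$$

By (16), $\lambda_i>0$. With $\rho_i=G'\gamma_i\sqrt n/(\lambda_i\hat La)$, we obtain

$$\nabla'\hat g_{r_i}=-\rho_i\big((\omega,0)+\mathbf e^{(i)}\big),\qquad\|\mathbf e^{(i)}\|\le Cc_0/J^4\le1/4.$$

Write $\hat h_i=h_i/(\hat La^2)$. Complementarity gives

$$|\hat h_i-\hat\delta_i|\le\frac{\nu_0}{\lambda_i\hat La^2}\le2\sqrt{\frac{\hat L}{\mu n}}\,\rho_i\sqrt{\hat\delta_i}\le C\rho_i\sqrt{\hat\delta_i}.$$

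Lemma 6(b) gives $\rho_i^2/C-C\le\hat h_i\le C\rho_i^2+C$. Since $\hat\delta_i$ is large, these inequalities imply

$$c_3\sqrt{\hat\delta_i}\le\rho_i\le C_3\sqrt{\hat\delta_i}.$$

This defines $c_3$ and $C_3$. The constants used to obtain them depend on neither $A$ nor $r_i$, so the choice is not circular. We conclude that $r_i\le\rho_i\le Ar_i/2$ and $\lambda_i\ge G\gamma_i/(C\sqrt{\mu\delta_i})$. Therefore

$$S\triangleq\sum_i\lambda_i\ge\Lambda_0/C.$$

**Stationarity in $x$.** We have $-\nabla_x\mathcal L=S\hat La\,Vv$, where $v=-\sum_i(\lambda_i/S)\nabla_q\hat h_i$. Let $e$ be the vector from Lemma 4(b). For small $c_0$, Lemmas 4 and 6(d) give

$$\langle e,v\rangle\ge1/16,\qquad\|v\|\le CJ^3.$$

Since $J$ is large, $2T\|v\|/R\le1/32$.

Put $\hat x=x/a$. For $0\le t\le T$, the projection of $\hat x+tVv$ onto the ball of radius $R$ equals $\vartheta(\hat x+tVv)$, where $1\le1/\vartheta\le1+t\|v\|/R\le2$. Its displacement from $\hat x$ in the direction $Ve$ is

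$$\vartheta\big(t\langle e,v\rangle-(1/\vartheta-1)\langle e,q\rangle\big)\ge\vartheta t\Big(\frac1{16}-\frac{2T\|v\|}R\Big)\ge\frac t{64}.$$

Apply this with $t=\min\{\eta S\hat L,T\}$. By F5 and $\eta\le1/L_f$,

$$\|\mathcal G(z,\lambda)\|\ge\frac1{64}\min\{aS\hat L,\ aTL_f\}\ge\frac1{64}\min\Big\{\frac{C_5\varepsilon}{C},\ \frac{C_5c_6G^2}{2\varepsilon}\Big\}.$$

The right side exceeds $\varepsilon$ when $C_5$ is large and $c_0$ is small. This is the contradiction.

### D.3 Reaching $q_T>1$ Takes $nT$ Calls

Draw $V$ and the $T$ frames independently and uniformly. Consider an algorithm that makes fewer than $nT$ calls. After padding with dummy queries, treat its output as query number $nT$.

Index the queries as $tn+l$, with $0\le t<T$ and $1\le l\le n$. Before this query, declare the following vectors *disclosed*: $v_1,\dots,v_t$, the frames of leaves $0,\dots,t-1$, and $o_{t,1},\dots,o_{t,l-1}$. Call the query *blind* if

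$$|q_j|\le\frac14\quad(j>t),\qquad|\langle o_{t,l'},U_t^{(i)}\rangle|\le\frac{\|U_t^{(i)}\|}{4r_*\sqrt n}\quad(l'\ge l,\ 1\le i\le m).$$

At a blind query, the answer is unchanged if all undisclosed vectors other than $o_{t,l}$ are replaced by zero. We check this term by term.

- The weights $s_v$ and the functions $\Phi_k$ with $k\ge1$ do not depend on $q_j$, $j>t$, while $|q_j|<1/2$.
- A leaf $t'>t$ lies in the right subtree of node $t'$. So $s_{t'}=0$ nearby, and $\widetilde W_{t'}$ vanishes.
- The terms of leaves $t'<t$ involve only disclosed vectors.
- For leaf $t$, put $s=\chi s_t$. If $s=0$ or $\|U_t\|\ge2r_*s$, then $\widetilde W_t$ and its gradient vanish. Otherwise the coordinates of $U_t/s$ satisfy $|\upsilon_{l'}|\le1/2$ for $l'\ge l$, so $b_{l'}=0$ nearby. Only the first $l$ terms of the first sum in $W$ remain. They involve only $o_{t,1},\dots,o_{t,l}$, and not $q_{t+1}$.

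Now fix the algorithm's random seed and run it against an oracle that always makes this replacement. Each query is then a function of the vectors disclosed before it. Conditionally on those vectors, every undisclosed vector $o$ is uniform on the unit sphere of a subspace of dimension at least $N-T-2n$. For any vector $\mathbf u$ determined by the query,

$$\mathbb E\langle o,\mathbf u\rangle^2\le\frac{\|\mathbf u\|^2}{N-T-2n}.$$

Recall that $\|\varpi\|\le2R$. By Chebyshev's inequality and a union bound, all $nT$ queries are blind with probability at least $3/4$ once $N$ is large. The required $N$ does not depend on the algorithm.

On this event, induction on the query number shows that the simulated and true runs coincide. The output then has $q_T\le1/4$, and it fails by Section D.2. Averaging over the instance gives one fixed instance on which the failure probability is at least $3/4$.

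Finally, $n\ge\kappa/C$ and $T\ge c_6N_\star/(2\kappa)$. Hence $nT>c_0N_\star$ for small $c_0$, which proves Theorem 2. □
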